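# Sharp Spanning Thresholds for Graph Automorphism Group Equivariant Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear maps $(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes l}$ that are equivariant to the automorphism group of a graph $G$ are spanned by the $G$-homomorphism matrices of bilabelled graphs. We ask how many vertices these bilabelled graphs need when $G$ is a typical graph with a given group of symmetries. If the space has dimension $D$, then about $\sqrt{2\log_2 D}$ vertices are needed merely for there to be $D$ bilabelled graphs. We show that this is also enough. For every free action of a finite group $\Gamma$ on $n$ points, and almost every $\Gamma$-invariant graph, the answer is $\sqrt{2\log_2(n^{k+l}/|\Gamma|)}+o(\sqrt{\log n})$. This includes random Cayley graphs of arbitrary finite groups. For uniformly random graphs, we determine the answer up to two consecutive integers, and exactly for most $n$.

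## 1. Introduction

A neural network layer that respects the symmetries of a graph is specified by a list of matrices, each of which receives one learnable weight. Pearce-Crump and Knottenbelt (2024) gave such a list for every graph $G$, with one matrix for each bilabelled graph. They drew on Mančinska and Roberson (2020); for twin-free graphs, the underlying spanning theorem goes back to Lovász (2006). The full list is infinite, and they ask how it can be shortened and what its linear dependencies are.

We consider a sharp form of this question. *For a typical graph with a given symmetry group, do the bilabelled graphs span as soon as there are enough of them?* This would be expected of independent random matrices, but homomorphism matrices are far from independent. A random Cayley graph is described by fewer than $n$ random bits, while the space to be spanned has dimension of order $n^{k+l-1}$.

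Earlier results lead to much larger bilabelled graphs. For a uniformly random graph, disjoint unions of paths of length less than $n$ suffice, by the controllability theorem of O'Rourke and Touri (2016). The uniquely occurring subgraphs used for reconstruction by Farhadian (2018) and Demidovich, Panichkin and Zhukovskii (2023) reduce this to $O(\log n)$ vertices. For random Cayley graphs of cyclic groups and $k=l=1$, the spectral theorem of Verbitsky and Zhukovskii (2023) shows that paths of length at most $n/2$ suffice. We know of no earlier sharp bound in any of these models.

Our contributions, which are proved in Section 4, are the following.

1. We find the number of vertices needed for almost every graph that is invariant under a given free action, with the sharp constant, for all fixed $k$ and $l$.
2. We deduce that one list of $Dn^{o(1)}$ bilabelled graphs, chosen without looking at $G$, spans the $D$-dimensional space of layers for almost all of these graphs.
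3. For uniformly random graphs, we show that the number of vertices needed is one of two explicit consecutive integers.

We use signed subgraph counts (Janson, 1994) and the trace method, as in the theory of graph matrices (Ahn, Medarametla and Potechin, 2016). The main new step is Proposition 4.6, which controls the moments of these counts uniformly over all groups.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $q=k+l$, and we assume that $q\ge1$ is fixed. Logarithms have base 2, and $G$ is always a simple graph on $[n]$. An event holds *with high probability* if it fails with probability $n^{-\omega(1)}$. All estimates are uniform in the group and its action.

## 2. Bilabelled Graph Essentials

**Definition 2.1.** A **$(k,l)$-bilabelled graph** $\mathbf H$ consists of a graph $H$, an input tuple of $k$ vertices and an output tuple of $l$ vertices, where repetitions are allowed. The $(I,J)$-entry of its **$G$-homomorphism matrix** $X^G_{\mathbf H}$ counts the homomorphisms $H\to G$ that send the output tuple to $I$ and the input tuple to $J$.

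We join $I$ and $J$ into one tuple and regard these matrices as functions on $[n]^q$. The space
$$\mathcal H_{k,l}(G)=\operatorname{Hom}_{\operatorname{Aut}(G)}\big((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l}\big)$$
then consists of the functions that are constant on the orbits of $\operatorname{Aut}(G)$. It is the span of all the $X^G_{\mathbf H}$ (Pearce-Crump and Knottenbelt, 2024).

**Definition 2.2.** The **spanning number** $\tau_{k,l}(G)$ is the least $t$ such that the matrices of the bilabelled graphs with at most $t$ vertices span $\mathcal H_{k,l}(G)$.

**Proposition 2.3.** *If $t=\tau_{k,l}(G)$, then $t^q2^{\binom t2}\ge\dim\mathcal H_{k,l}(G)$.*

*Proof.* A bilabelled graph with a loop gives the zero matrix, and adding an isolated unlabelled vertex multiplies the matrix by $n$. So we only need simple graphs on $[t]$, together with a $q$-tuple of vertices. ∎

**Remark 2.4.** Pearce-Crump and Knottenbelt also describe a finite procedure that attaches paths to set partitions. It does not always produce a spanning set. If $G$ is regular and $k=l=1$, it produces only multiples of the all-ones matrix and of powers of the adjacency matrix, and these are symmetric. Suppose that $G$ is a Cayley graph of a nonabelian group $\Gamma$ and that $\operatorname{Aut}(G)=\Gamma$. Then right multiplication by an element of order greater than 2 is equivariant but not symmetric. Their spanning theorem is unaffected.

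## 3. Random Graphs with a Prescribed Symmetry Group

Let a finite group $\Gamma$ act **freely** on $[n]$, so that only the identity has a fixed point.

**Definition 3.1.** For $u\ne v$, the **colour** $c(u,v)$ is the $\Gamma$-orbit of the unordered pair $\{u,v\}$. A **random $\Gamma$-invariant graph** contains each colour independently with probability $1/2$. We write $\widehat\Gamma$ for the group of permutations of $[n]$ that preserve every colour.

This distribution is uniform on the $\Gamma$-invariant graphs, and $\Gamma\le\widehat\Gamma\le\operatorname{Aut}(G)$ for each of them.

**Example 3.2.** The trivial group gives the uniformly random graph $G(n,1/2)$. The action of $\Gamma$ on itself gives a random Cayley graph. In that case $\widehat\Gamma=\Gamma$, unless $\Gamma$ is generalised dicyclic or abelian of exponent greater than 2 (Byrne, Donner and Sibley, 2013; Leemann and de la Salle, 2018).

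**Lemma 3.3.**

*(a) The ordered pairs of one colour form at most two $\Gamma$-orbits. In particular, each colour occurs at most twice at each vertex.*

*(b) If $w\ne w'$, then at most $3n/4$ vertices $v$ satisfy $c(v,w)=c(v,w')$.*

*(c) The number of $\widehat\Gamma$-orbits on $[n]^q$ lies between $2^{-q}n^q/|\Gamma|$ and $n^q/|\Gamma|$.*

We also need to recognise elements of $\widehat\Gamma$ from a bounded random sample.

**Definition 3.4.** A set $\Sigma\subseteq[n]$ **resolves** a vertex $w\notin\Sigma$ if no other $w'\notin\Sigma$ has $c(v,w')=c(v,w)$ for all $v\in\Sigma$. It is an **anchor** if it resolves at least $0.9n$ vertices and every colour-preserving injection $\Sigma\to[n]$ extends to an element of $\widehat\Gamma$.

**Lemma 3.5.** *There is an absolute constant $h$ such that, for all large $n$, a sample of $h$ independent uniform vertices is an anchor with probability at least $1/2$.*

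Both lemmas are proved in Appendix A.1.

## 4. Spanning Results using Small Bilabelled Graphs

Throughout this section, $t\to\infty$ and $t=O(\sqrt{\log n})$. Hence
$$t^{O(t)}=n^{o(1)}\qquad\text{and}\qquad 2^{\binom t2}=n^{O(1)}.$$
A **pattern** is a simple graph $F$ on $[t]$, whose vertices $1,\dots,q$ are called **labelled**. An **embedding** is any injection $x:[t]\to[n]$. It gives the edge $uv$ the colour $c_x(uv)=c(x(u),x(v))$.

### 4.1 Signed Counts

Let $A$ be the adjacency matrix of $G$. For $I\in[n]^q$, let $\Omega_I$ be the set of embeddings that send $(1,\dots,q)$ to $I$. If the entries of $I$ are distinct, then
$$|\Omega_I|=m:=\frac{(n-q)!}{(n-t)!}=(1-o(1))\,n^{t-q},$$
and otherwise $\Omega_I$ is empty. Define
$$\chi_F(x)=\prod_{uv\in E(F)}\big(2A_{x(u)x(v)}-1\big),\qquad y_F(I)=\sum_{x\in\Omega_I}\chi_F(x).$$

**Lemma 4.1.** *The function $y_F$ is a linear combination of $G$-homomorphism matrices of bilabelled graphs with at most $t$ vertices.*

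*Proof.* Sum over all maps $x$ that extend $I$, insert the factor $\prod_{u<v}(1-\delta_{x(u)x(v)})$, and expand both products. Each term counts homomorphisms from a graph obtained from $F$ by deleting edges and identifying vertices. ∎

### 4.2 Typical Patterns

Fix $\varepsilon>0$, and then fix $\eta>0$ sufficiently small in terms of $\varepsilon$, $q$ and $h$. A set $T\subseteq[t]$ is **large** if $|T|\ge(1-\eta)t$.

**Definition 4.2.** A pattern $F$ is **typical** if it has the following properties.

- **(T1)** For disjoint $Q,Q'$ with $|Q\cup Q'|\le h+q+2$, the number of other vertices adjacent to all of $Q$ and none of $Q'$ is within $t^{2/3}$ of $2^{-|Q\cup Q'|}t$.
- **(T2)** The number of edges inside any set $B$ is within $t^{3/2}$ of $|B|^2/4$.
- **(T3)** Among any $\lceil t/8\rceil$ disjoint pairs of vertices, some two are joined by exactly one edge.
- **(T4)** If $1\le|W|\le\eta t$, then more than $\eta t$ vertices have an odd number of neighbours in $W$.
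- **(T5)** If $T$ is large, then the inclusion is the only injective homomorphism $F[T]\to F$.

A family of typical patterns is **separated** if there is no injective homomorphism $F[T]\to F'$ with $T$ large and $F\ne F'$ in the family.

By (T1), the graph $F[T]$ is connected whenever $T$ is large.

**Lemma 4.3.** *A proportion $1-o(1)$ of all patterns are typical. For large $t$, there is a separated family $\mathcal F$ with at least $2^{(1-\varepsilon)\binom t2}$ members.*

The proof is in Appendix A.2.

### 4.3 Close Embeddings

Given patterns $F_1,\dots,F_r$, we call a tuple of embeddings $(x_1,\dots,x_r)$ **even** if every colour appears an even number of times in total when each $F_i$ is coloured by $x_i$. The expectation of $\prod_i\chi_{F_i}(x_i)$ is $1$ for even tuples and $0$ for all others. Relations in $\Gamma$ can create many even tuples. We show that those that matter consist of pairs of the following kind.

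**Definition 4.4.** Two embeddings $x,x'$ are **close** for $F$ if there is a large set $T$ such that

1. $c_x$ and $c_{x'}$ agree on the edges of $F[T]$, and
2. for each $u\in T$ and each colour, the numbers of edges of $F$ at $u$ that have this colour under $x$ and under $x'$ have the same parity.

An embedding $x$ is **rigid** for $F$ if every embedding close to it has the form $g\circ x$ with $g\in\widehat\Gamma$.

Closeness is symmetric, and it is preserved when an element of $\widehat\Gamma$ is applied to either embedding.

**Proposition 4.5.** *Let $F$ be typical.*

*(a) The embeddings that are close to a given one form at most $n^{o(1)}$ orbits of $\Gamma$.*

*(b) If $n$ is large and $I$ has distinct entries, then at least half of the embeddings in $\Omega_I$ are rigid.*

**Proposition 4.6.** *There is a constant $\delta=\delta(\eta)>0$ with the following property. Let $r$ be fixed, let $n$ be large, and let $F_1,\dots,F_r\in\mathcal F$. For all but at most $n^{(r/2-\delta)t}$ even tuples, the set $[r]$ can be split into pairs $\{i,j\}$ such that $F_i=F_j$ and $x_i,x_j$ are close for $F_i$.*

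These propositions are proved in Appendices A.3 and A.4.

### 4.4 The Spanning Number of a Random Graph

**Proposition 4.7.** *Suppose that*
$$2^{(1-\varepsilon)\binom t2}\ge n^{q+\varepsilon}/|\Gamma|.\tag{1}$$
*Then, with high probability, the functions $y_F$ with $F\in\mathcal F$ span all $\widehat\Gamma$-invariant functions that are supported on tuples with distinct entries.*

*Proof.* Choose a set $\mathcal R$ of representatives for the $\widehat\Gamma$-orbits of such tuples. Put $R=|\mathcal R|$ and $N=|\mathcal F|$, so that $N\ge n^\varepsilon R$. We must show that the $R\times N$ matrix $Y=(y_F(I))$ has rank $R$.

Let $\Omega=\bigcup_{I\in\mathcal R}\Omega_I$, and let $\sim_F$ be the equivalence relation on $\Omega$ that is generated by closeness for $F$. We have
$$(YY^{\mathsf T})_{IJ}=\sum_{F\in\mathcal F}\ \sum_{x\in\Omega_I,\ x'\in\Omega_J}\chi_F(x)\chi_F(x').$$
Write $YY^{\mathsf T}=K+E$, where $K$ collects the terms with $x\sim_Fx'$. Both matrices are symmetric.

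*The matrix $K$.* Each class $C$ of each relation $\sim_F$ contributes a positive semidefinite matrix $vv^{\mathsf T}$, where $v_I=\sum_{x\in C\cap\Omega_I}\chi_F(x)$. Suppose that $C$ contains a rigid $x\in\Omega_I$. Since every $g\circ x$ is also rigid, we have $C\subseteq\widehat\Gamma x$. Thus $\chi_F$ is constant on $C$, and $C\subseteq\Omega_I$ by the choice of $\mathcal R$. This gives $v=\pm|C|e_I$. By Proposition 4.5(b), every eigenvalue of $K$ is at least $Nm/2$.

*The matrix $E$.* Fix an even integer $s$. Then $\mathbb E\operatorname{tr}E^s$ counts the choices of $F_j\in\mathcal F$, $I_j\in\mathcal R$, $x_j\in\Omega_{I_j}$ and $x'_j\in\Omega_{I_{j+1}}$, for $j$ modulo $s$, such that $x_j\not\sim_{F_j}x'_j$ and the list
$$x_1,x'_1,\dots,x_s,x'_s\tag{2}$$
is even. Here $x_j$ and $x'_j$ both colour $F_j$.

The exceptional tuples of Proposition 4.6 contribute at most $N^sn^{(s-\delta)t}$. This is at most $m^s$, because $N=n^{O(1)}$ and $t\to\infty$.

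For the remaining choices, fix one of the $O(1)$ pairings of (2). Join two indices when an embedding with one index is paired with an embedding with the other. Since $x_j$ is never paired with $x'_j$, this graph on $[s]$ has $\varphi\le s/2$ components. The pattern is constant on each component, so there are at most $N^\varphi$ choices for the patterns.

Now choose $I_1$, and then choose the embeddings in the order (2).

- The later member of a pair has $n^{o(1)}$ choices. This follows from Proposition 4.5(a), since each $\Gamma$-orbit of embeddings meets $\Omega$ at most once.
- An earlier member $x_j$ has $m$ choices, since $I_j$ is already known.
- An earlier member $x'_j$ has at most $Rm$ choices.

There are $s$ earlier members. If $j$ is the least index in its component, then $x_j$ is one of them. So the number of choices is at most
$$R\,N^\varphi R^{s-\varphi}m^sn^{o(1)}\le R\,(NR)^{s/2}m^sn^{o(1)}.\tag{3}$$
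By Markov's inequality,
$$\Pr\big(\|E\|\ge Nm/2\big)\le R\,(R/N)^{s/2}n^{o(1)}\le n^{q-\varepsilon s/2+o(1)}.$$
As $s$ is arbitrary, $K+E$ is positive definite with high probability. ∎

We can now prove our two theorems.

**Theorem 4.8.** *Fix $k$, $l$ and $\gamma>0$. Let $\Gamma$ act freely on $[n]$, and let $G$ be a random $\Gamma$-invariant graph. With high probability, $\operatorname{Aut}(G)=\widehat\Gamma$ and*
$$\left|\,\tau_{k,l}(G)-\sqrt{2\log\big(n^{k+l}/|\Gamma|\big)}\,\right|\le\gamma\sqrt{\log n}.$$

*Proof.* Let $t$ be the least positive integer that satisfies (1). Then
$$t=\sqrt{\frac{2\log(n^q/|\Gamma|)+2\varepsilon\log n}{1-\varepsilon}}+O(1).$$
Partition $[n]^q$ according to which entries of a tuple are equal. A part whose tuples have $q'$ distinct entries is a copy of the set of $q'$-tuples with distinct entries. Since (1) also holds for $q'$, Proposition 4.7 applies to this part, after we repeat the labels in the appropriate way.

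By Lemma 4.1, the bilabelled graphs with at most $t$ vertices therefore span all $\widehat\Gamma$-invariant functions on $[n]^q$, with high probability. These functions include $\mathcal H_{k,l}(G)$. Taking $\varepsilon$ small gives the upper bound.

The case $q=2$ shows that the indicator function of every colour is a combination of homomorphism matrices. It is therefore invariant under $\operatorname{Aut}(G)$, and so $\operatorname{Aut}(G)=\widehat\Gamma$. The lower bound now follows from Proposition 2.3 and Lemma 3.3(c). ∎

**Corollary 4.9.** *For every $\gamma>0$ and all large $n$, there is a list $\mathcal L$ of at most $n^{q+\gamma}/|\Gamma|$ bilabelled graphs, each with $O(\sqrt{\log n})$ vertices, such that with high probability every $\operatorname{Aut}(G)$-equivariant weight matrix has the form*
$$W=\sum_{\mathbf H\in\mathcal L}\lambda_{\mathbf H}X^G_{\mathbf H}.$$
*The list depends only on $n,k,l,\gamma$ and $|\Gamma|$. No list with fewer than $2^{-q}n^q/|\Gamma|$ members has this property.*

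*Proof.* Take all $t^q2^{\binom t2}$ simple bilabelled graphs on $[t]$, with $t$ as above and $\varepsilon$ small. The last claim follows from Lemma 3.3(c). ∎

**Example 4.10.** For almost every Cayley graph of any group of order $n$, we have $\tau_{1,1}=(1+o(1))\sqrt{2\log n}$. When $\widehat\Gamma=\Gamma$, the layers being spanned are exactly the group convolutions.

**Remark 4.11.** The equality $\operatorname{Aut}(G)=\widehat\Gamma$ for almost all Cayley graphs is known. It is due to Dobson, Spiga and Verret (2013), Morris, Spiga and Verret (2013), and Xia and Zheng (2022). Our proof does not use their results.

When $\Gamma$ is trivial, we can remove almost all of the error term. Put
$$\Phi(t)=\frac{2^{\binom t2}}{(t-q)!},\qquad t_0=\min\{t\ge q:\Phi(t)\ge n^q/2\}.$$
Stirling's formula gives $t_0=\sqrt{2q\log n}+\frac12\log\log n+O(1)$.

**Theorem 4.12.** *Let $G=G(n,1/2)$. With high probability,*
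$$\tau_{k,l}(G)\in\{t_0,\ t_0+1\}.$$
*Moreover, there is a constant $C=C(q)$ such that $\tau_{k,l}(G)=t_0$ with high probability whenever $\Phi(t_0)\ge n^q(\log n)^C$.*

The last condition fails only on a set of $n$ of logarithmic density zero. Indeed, for a given value of $t_0$, the number $\log n$ ranges over an interval of length $\Theta(t_0)$, and the condition excludes a part of length $O(\log t_0)$.

*Proof.* By Pólya's estimate, there are $(1+o(1))2^{\binom t2}/t!$ graphs on $t$ vertices up to isomorphism (Harary and Palmer, 1973). Hence there are at most $(1+o(1))\Phi(t)$ such graphs with $q$ distinct labelled vertices. Graphs with a repeated label vanish on the $(1-o(1))n^q$ tuples with distinct entries. Since $\operatorname{Aut}(G)$ is trivial with high probability, it follows that $\tau_{k,l}(G)\ge t_0$.

The ratio $\Phi(t_0+1)/\Phi(t_0)=2^{t_0}/(t_0+1-q)$ exceeds every fixed power of $\log n$. So it remains to show that $t\in\{t_0,t_0+1\}$ vertices suffice if $\Phi(t)\ge n^q(\log n)^C$. Tuples with repeated entries are covered by Proposition 4.7, applied with $q'<q$. We may therefore restrict to the $R\le n^q$ tuples with distinct entries.

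Put $\kappa=9q+1$. Choose typical patterns greedily, so that no two differ in at most $\kappa^2$ pairs after a permutation of $[t]$. Each choice excludes at most $t!\,t^{2\kappa^2}$ patterns. If $C$ is large, we can therefore choose $N=\lceil n^q(\log n)^5\rceil$ patterns.

Define $Y$ as before, and put $E=YY^{\mathsf T}-Nm\,\mathrm{Id}$ and $s=2\lceil\log n\rceil$. Then $\mathbb E\operatorname{tr}E^s$ counts even lists (2) with $x_j\ne x'_j$. Call a pattern together with its embedding a *copy*. Pair off identical copies for as long as possible. There are at most $(2s)^{2s}$ partial pairings, and we fix one. The $d$ leftover copies are distinct and still form an even tuple.

Every vertex of a leftover copy lies in at least two leftover copies. Call it *crowded* if it lies in at least three. We claim that each leftover copy $(F,x)$ has more than $\kappa$ crowded vertices.

Suppose not. At an uncrowded vertex, $x(F)$ has exactly the same edges as the one other leftover copy through that vertex. By (T1), the uncrowded vertices induce a connected subgraph of $x(F)$, and every vertex of $x(F)$ has an uncrowded neighbour. So a single other copy $(F',x')$ passes through all of them, and it has the same vertex set. The graphs $x(F)$ and $x'(F')$ differ only on pairs of crowded vertices. This forces $F=F'$.

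Now delete one end of each differing pair, which we can do while keeping any prescribed vertex. Property (T5) shows that $x$ and $x'$ agree on the vertices that remain. Hence $x=x'$, a contradiction.

By the claim, the leftover copies cover at most $dt/2-d\kappa/6$ vertices. We choose their patterns, the equalities among their $dt$ vertices, and then these vertices. The number of choices is at most
$$N^d(dt)^{dt}n^{dt/2-d\kappa/6}\le\big(m^{1/2}n^{3q/2-\kappa/6+o(1)}\big)^d\le m^{d/2}.$$

We count the paired copies as in (3). There are now $s-d/2$ earlier members, and each later member has one choice. We let $\varphi\le s/2$ count only the components that contain no leftover copy, since the other patterns are already known. This gives
$$\mathbb E\operatorname{tr}E^s\le(2s)^{2s}R\,(NR)^{s/2}m^s.$$
Therefore
$$\Pr\big(\|E\|\ge Nm\big)\le R\,(16s^4R/N)^{s/2}=n^{-\omega(1)},$$
and $Y$ has rank $R$ with high probability. ∎

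## 5. Limitations and Feasibility

Our theorems concern fixed tensor orders, free actions and edge probability $1/2$. They do not bound the spanning number of every graph. They are also asymptotic, and the constants in the proof of Theorem 4.8 are large.

Direct enumeration computes all the matrices in Corollary 4.9 in time $n^{O(\sqrt{\log n})}$. This does not require the action of $\Gamma$ to be known, but it is not polynomial time.

## 6. Conclusion

For a typical graph with a free group of symmetries, bilabelled graphs span the equivariant layers almost as soon as their number reaches the dimension. Thus linear dependencies among homomorphism matrices cost only a factor $n^{o(1)}$ in the number of weights. For uniformly random graphs, they cost at most one vertex. We do not know whether the spanning number of a random Cayley graph is also concentrated on two values.

## A. Proofs

### A.1 Colours and Anchors

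We say that $a$ *inverts* $b$ if $a^{-1}ba=b^{-1}$. Let $\operatorname{Inv}(a)$ be the set of such $b$. Then
$$\operatorname{Sq}(a):=\{b:b^2=a^2\}=a\operatorname{Inv}(a).$$
We write $C(a)$ for the centraliser of $a$ and $Z$ for the centre of $\Gamma$. The *density* of $S\subseteq\Gamma$ is $|S|/|\Gamma|$. The following fact is classical.

**Fact A.1.** *If $a$ inverts more than three quarters of a subgroup $L$, then $L$ is abelian and $a$ inverts all of $L$. In particular, if $a^2\ne1$, then $\operatorname{Inv}(a)$ and $\operatorname{Sq}(a)$ have density at most $3/4$.*

*Proof.* Let $b\in L$ be inverted. For more than half of the $b'\in L$, both $b'$ and $bb'$ are inverted, which gives $bb'=b'b$. So $b$ is central in $L$. Hence $L$ is abelian, and its inverted elements form a subgroup, which must be $L$. For the last claim, note that $a$ inverts itself only if $a^2=1$. ∎

*Proof of Lemma 3.3.* Part (a) follows from the definition and from freeness.

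For (b), suppose that $g\in\Gamma$ maps $\{v,w\}$ to $\{v,w'\}$. It cannot fix $v$, so $gw=v$ and $gv=w'$. Thus $g^2$ is the unique element that maps $w$ to $w'$, and it is not the identity. By Fact A.1, there are at most $3|\Gamma|/4$ choices for $g$, and hence for $v$.

For (c), every $\widehat\Gamma$-orbit has at least $|\Gamma|$ elements by freeness, and at most $2^q|\Gamma|$ elements by (a). ∎

*Proof of Lemma 3.5.* Let the sample be $\Sigma=\{v_1,\dots,v_h\}$. Given $w$ and $v_1$, at most one $w'\ne w$ has $c(v_1,w')=c(v_1,w)$. By Lemma 3.3(b), the vertex $w$ is unresolved with probability at most $(3/4)^{h-1}+h/n$. If $h$ is large, Markov's inequality shows that $\Sigma$ resolves $0.9n$ vertices with probability at least $0.9$.

It remains to prove the extension property with probability at least $0.6$. The sample points are distinct with probability $1-o(1)$. Let $f:\Sigma\to[n]$ be a colour-preserving injection.

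**At least two orbits.** With probability at least $1-2^{1-h}$, the sample is not contained in one orbit. The colour of a pair determines the multiset of the orbits of its two ends. Applying this to the three sides of a triangle shows that $f$ preserves the orbit of each point. So $f(v_i)=g_iv_i$ for unique $g_i\in\Gamma$. If $v_i$ and $v_j$ lie in different orbits, then the colour of their pair forces $g_i=g_j$. Hence all the $g_i$ are equal.

**One orbit.** Identify $[n]$ with $\Gamma$, so that $c(u,v)$ corresponds to $\{u^{-1}v,v^{-1}u\}$. After translating, we may assume that $v_1=1=f(1)$. The other sample points remain independent and uniform. Now $f(u)\in\{u,u^{-1}\}$ for every $u\in\Sigma$.

Let $P$ and $M$ be the sets of points that are fixed and moved by $f$, so that $a^2\ne1$ for $a\in M$. Comparing colours shows that a map of this form, on $\Sigma$ or on $\Gamma$, preserves colours exactly when

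- **(R1)** every moved element inverts every fixed element, and
- **(R2)** any two moved elements commute or have the same square.

We may assume that $M\ne\emptyset$. If $\Gamma$ is abelian, then (R1) shows that $f$ is the restriction of inversion, which belongs to $\widehat\Gamma$. So let $\Gamma$ be nonabelian. By (R1),
$$a^{-1}a'\in C(b)\qquad\text{for all }a,a'\in M,\ b\in P.\tag{4}$$

For any three sample points, consider the Boolean combinations of
$$Z,\quad aZ,\quad C(a),\quad aC(b),\quad C(a^{-1}b),\quad\operatorname{Inv}(a),\quad\operatorname{Sq}(a),$$
where $a,b$ range over those points. This gives $O(h^3)$ sets, each independent of the other $h-3$ points. By Hoeffding's inequality, if $h$ is large, then with probability at least $0.9$ the proportion of $\Sigma$ in each set is within $0.01$ of its density. We assume this. The following three cases cover all possibilities.

*Case 1: $|P|\ge0.4h$, and $a^{-1}a'\notin Z$ for some $a,a'\in M$.* By (4), the proper subgroup $L=C(a^{-1}a')$ contains $P$. Its density is at least $0.39$, so it has index 2. For each $a''\in M$, the set $L\cap\operatorname{Inv}(a'')$ also contains $P$, and so has density at least $0.39>3/8$.

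By Fact A.1, $L$ is abelian and $a''$ inverts it. In particular $a''\notin L$, so $P=\Sigma\cap L$. Every element of $aL$ inverts $L$ and has square $a^2$. Thus the permutation that fixes $L$ and inverts the other elements satisfies (R1) and (R2), and it extends $f$.

*Case 2: $M\subseteq aZ$ for some $a\in M$.* The set $aZ\cup\operatorname{Inv}(a)$ contains $\Sigma$, so its density is at least $0.99$. By Fact A.1, $Z$ has index at most 4. As $\Gamma$ is nonabelian, $\Gamma/Z$ is the Klein four-group.

If $a$ were central, then $\operatorname{Inv}(a)$ could not contain both $b$ and $ab$, and the union would have density at most $3/4$. So $a\notin Z$. It follows that $a$ inverts at least $96\%$ of $Z$, and hence that $z^2=1$ for all $z\in Z$.

Therefore $\operatorname{Inv}(a)$ is a union of cosets of $Z$, and it must equal $\Gamma\setminus aZ$. The permutation that inverts the elements of $aZ$ and fixes the others satisfies (R1) and (R2), and it extends $f$.

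*Case 3: $|M|>0.6h$.* If $b\in P$ and $a\in M$, then $M\subseteq aC(b)$ by (4). So $b$ is central, and $b=b^{-1}$ by (R1). Thus $f$ is the restriction of inversion, and every noncentral sample point lies in $M$.

Proper subgroups have density at most $1/2$, so $\Sigma$ contains elements $a,b$ that do not commute. By (R2), $a^2=b^2$. The subgroup $L=C(a)\cap C(b)$ has index at least 4. By (R2) again, $L\cup\operatorname{Sq}(a)$ contains $\Sigma$. Fact A.1 now shows that $L$ has index 4, and at least $96\%$ of each other coset lies in $\operatorname{Sq}(a)$.

Since $(az)^2=a^2z^2$ for $z\in L$, at least $96\%$ of $L$ satisfies $z^2=1$. By Fact A.1, applied to the identity element, $L$ is abelian and all its elements satisfy $z^2=1$. The strict chain $L<\langle L,a\rangle<\langle L,a,b\rangle$ ends at $\Gamma$, so $L$ is central.

Squaring is therefore constant on the cosets of $L$, and every element outside $L$ has square $a^2$. So inversion satisfies (R1) and (R2). ∎

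### A.2 Proof of Lemma 4.3

Choose $F$ uniformly at random, and let $H_2$ be the binary entropy function. Properties (T1) and (T2) follow from Hoeffding's inequality and a union bound.

Two disjoint pairs are joined by exactly one edge with probability $1/4$, and these events are independent. So (T3) fails with probability at most $t^te^{-\Omega(t^2)}$.

For a fixed nonempty $W$, the parities in (T4) at the vertices outside $W$ are independent and uniform. So (T4) fails with probability at most $2^{H_2(\eta)t}e^{-t/4}$.

For (T5), suppose that an injection $\beta:T\to[t]$ moves $j\ge1$ vertices. It moves at least $j(|T|-2)/2$ pairs $e\subseteq T$. We can select a third of them so that the sets $\{e,\beta(e)\}$ are disjoint. Hence $\beta$ is a homomorphism with probability at most $(3/4)^{jt/7}$. The total failure probability is at most
$$2^{H_2(\eta)t}\sum_{j\ge1}t^{2j}(3/4)^{jt/7}=o(1).$$

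Finally, suppose that $F,F'$ are typical and that there is an injective homomorphism $F[T]\to F'$ with $T$ large. By (T2), the two patterns differ in at most $3\eta t^2$ pairs after a permutation. Each pattern is this near to at most $t!\,2^{H_2(7\eta)\binom t2}$ others. A greedy choice gives the required family. ∎

### A.3 Proof of Proposition 4.5

**(a)** Fix $x$. We count the possible $x'$. There are at most $2^t$ choices for $T$. By Lemma 3.3(a), there are at most $2|\Gamma|$ choices for $x'$ on one edge of $F[T]$. Following a spanning tree, there are then at most two choices at each further vertex of $T$.

Let $W$ be the set on which $x'$ is still unknown. If it is nonempty, then by (T4) some $u\in T$ has an odd number of neighbours in $W$. Some colour therefore occurs an odd number of times under $x'$ on the edges from $u$ to $W$. By the parity condition, it also occurs at $u$ on an edge whose colour is already known, under $x$ or under $x'$. Naming the two edges determines $x'$ at one more vertex, up to $t^{O(1)}$ choices.

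There are thus at most $|\Gamma|t^{O(t)}$ embeddings close to $x$. They form a union of orbits of size $|\Gamma|$.

**(b)** By (T1), we can greedily choose $\lfloor2^{-h}t/h\rfloor$ disjoint $h$-cliques of unlabelled vertices in $F$. For such a clique $Q$ and a vertex $w\notin Q$, let $U(Q,w)$ be the set of unlabelled vertices that are adjacent to all of $Q\cup\{w\}$ and to no labelled vertex other than $w$.

By (T1), $|U(Q,w)|\ge2^{-h-q-2}t$. Also, every vertex outside $Q\cup\{w\}$ is adjacent to at most $60\%$ of $U(Q,w)$.

Extend $I$ to a map $x$ by choosing the other values independently and uniformly. With probability $1-o(1)$, the map is injective and has the following properties.

- **(E1)** More than $\eta t$ of the chosen cliques are mapped to anchors.
- **(E2)** If $x(Q)$ is an anchor and $w\notin Q$, then $x(Q)$ resolves $x(u)$ for at least $89\%$ of the $u\in U(Q,w)$.
- **(E3)** For all $Q$, $w$ and $p\ne x(w)$, at most $80\%$ of the $u\in U(Q,w)$ satisfy $c(x(u),p)=c_x(uw)$.
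- **(E4)** There are no $p\in[n]$, distinct $w_1,w_2$ that are not both labelled, and $u_1,u_2\notin\{w_1,w_2\}$ such that $c(x(u_i),p)=c_x(u_iw_i)$ for $i=1,2$.

Indeed, (E1) and (E2) follow from Lemma 3.5, Hoeffding's inequality and a union bound. In (E3), if the equation holds for some $u_0$, then $x(u_0)$ and $x(w)$ determine $p$. So Lemma 3.3(b), Hoeffding's inequality and a union bound over $Q,w,u_0$ suffice. In (E4), let $w_2$ be unlabelled. The values of $x$ at $u_1,u_2,w_1$ leave at most four values for $x(w_2)$, so the failure probability is $O(t^4/n)$.

We show that every such $x$ is rigid. Let $x'$ be close to $x$, with large set $T$. By (E1), some clique $Q\subseteq T$ is mapped to an anchor. After applying an element of $\widehat\Gamma$ to $x'$, we may assume that $x'=x$ on $Q$.

Fix $w\notin Q$. Let $U'$ consist of the $u\in U(Q,w)\cap T$ such that $x(Q)$ resolves $x(u)$. Then $x'=x$ on $U'$. By (E2) and the choice of $\eta$, the set $U'$ contains at least $88\%$ of $U(Q,w)$. We claim that
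$$c(x(u),x'(w))=c_x(uw)\qquad\text{for all }u\in U'.\tag{5}$$

This is immediate if $w\in T$, so suppose that $w\notin T$. Each $u\in U'$ has at most one labelled neighbour. By (E4) with $u_1=u_2=u$, the edges at $u$ have distinct colours under $x$. By the parity condition, the same colours occur at $u$ under $x'$, once each. The edges from $u$ to $T$ keep their colours. Hence
$$c(x(u),x'(w))=c_x(uw_u)$$
for some neighbour $w_u\notin T$ of $u$.

The only labelled vertex that can occur as $w_u$ is $w$. So (E4), with $p=x'(w)$, shows that $w_u$ does not depend on $u$. This vertex lies outside $Q$ and is adjacent to all of $U'$, so it equals $w$. This proves (5).

By (E3), we get $x'(w)=x(w)$. Since $w$ was arbitrary, $x'=x$. ∎

### A.4 Proof of Proposition 4.6

An even tuple colours the edges of the disjoint union $F_1\sqcup\dots\sqcup F_r$. We call the vertices of this union *positions*, and the graphs $F_i$ its *parts*. Each colour occurs at most twice at each position.

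A **clue** for a position $u$ is a pair $(a,e)$, where $ua$ and $e$ are edges of the same colour and $u\notin e$. Its **support** is $\{a\}\cup e$. Once the images of the support are known, there are at most two possible images for $u$.

Call $u$ **poor** if fewer than $\sqrt t$ positions $a$ occur as the first entry of a clue for $u$. Call $u$ **tame** if it is not poor and some position lies in the support of every clue for $u$. Put $\theta=\eta^2/36$.

**Step 1: there are $o(t)$ poor positions.** Each edge $ua$ shares its colour with another edge, which avoids $u$ or avoids $a$. So it gives a clue for at least one of its ends. The poor positions in one part therefore span at most $t^{3/2}$ edges. By (T2), there are $O(t^{3/4})$ of them.

**Step 2: every other position has many almost disjoint clues.** If $u$ is not poor, it has at least $\sqrt t/2$ clues $(a,e)$ of distinct colours. Their first entries are distinct, and so are their edges $e$. These edges contain a matching or a star of size $\Omega(t^{1/4})$.

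Apart from the centre of the star, each position lies in at most two of the corresponding supports. A greedy choice therefore gives $\nu=\Omega(t^{1/4})$ clues of one of two types:

- their supports are disjoint; or
- their edges all contain one position $\beta(u)$, and their supports are otherwise disjoint.

If $u$ is tame, then the second type occurs, and $\beta(u)$ is the unique position that lies in all supports of clues for $u$.

**Step 3: few tuples have at least $\theta t$ positions that are not tame.** Given an ordering of the positions, call $u$ *fresh* if no clue for $u$ has its whole support before $u$. Order the positions by independent uniform times in $[0,1]$.

For a position of the first type in Step 2, the probability of being fresh is at most
$$\int_0^1(1-z^3)^\nu\,dz=o(1).$$
For the second type, the same bound holds for the probability that $u$ is fresh and comes after $\beta(u)$. So $u$ is fresh with probability at most $1/2+o(1)$.

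If $u$ has the second type and is not tame, then the support of some clue avoids $\beta(u)$. With probability at least $3!/5!=1/20$, this support comes before $u$, and $u$ comes before $\beta(u)$. In that event $u$ is not fresh, so the bound improves to $9/20+o(1)$.

Together with Step 1, this shows that each tuple under consideration has an ordering with at most
$$rt/2-\theta t/20+o(t)$$
fresh positions.

The tuple is determined by this ordering, the set of fresh positions, their images, and one clue and one binary choice for each other position. Everything except the images has $t^{O(t)}=n^{o(1)}$ possibilities. So there are at most $n^{(r/2-\delta)t}$ such tuples, where $\delta=\theta/30$.

From now on, we assume that fewer than $\theta t$ positions are not tame.

**Step 4: $\beta$ pairs up most positions.** The definition of a tame position gives the following rule.

> $(*)$ If $u$ is tame and $ua$ is an edge with $a\ne\beta(u)$, then every edge of its colour contains $u$ or $\beta(u)$. In particular, there are at most four such edges.

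Suppose that $u$ and $\beta(u)$ are both tame. Each clue $(a,\{\beta(u),b\})$ from Step 2 with $a\ne\beta(u)$ gives a clue $(b,\{u,a\})$ for $\beta(u)$. The supports of these new clues meet only in $u$. Hence $\beta(\beta(u))=u$.

Let $B$ be the set of tame $u$ for which $\beta(u)$ is not tame. An edge inside $B$ shares its colour with an edge that avoids one of its ends, say $u$. By $(*)$, this colour occurs at $\beta(u)$ and is used at most four times. At most $\theta t^2$ colours occur at positions that are not tame, so $B$ spans at most $4\theta t^2$ edges. By (T2), it has at most $(4\sqrt\theta+o(1))t$ positions in each part.

Let $T$ be the set of tame positions outside $B$, and let $T_i$ be its intersection with part $i$. Since $4\sqrt\theta+\theta<\eta$, each $T_i$ is large. The map $\beta$ splits $T$ into disjoint pairs $\{u,\beta(u)\}$.

**Step 5: no pair lies inside one part.** Suppose that an edge joins two different pairs. Applying $(*)$ at both of its ends shows that every edge of its colour joins the same two pairs. Since the tuple is even, two pairs are never joined by exactly one edge.

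By (T3), fewer than $t/8$ pairs lie inside part $i$. Suppose that $\{v,\beta(v)\}$ is one of them. By (T1), there are $(1/2-o(1))t$ positions adjacent to exactly one of $v$ and $\beta(v)$. As $1/2>1/4+\eta$, one such position $u$ lies in $T_i$ and has $\beta(u)$ outside part $i$. Then the pairs of $u$ and $v$ are joined by exactly one edge, a contradiction.

**Step 6: the parts are paired.** Let $uv$ be an edge inside $T_i$. By Step 5, the only possible other edge of its colour is $\beta(u)\beta(v)$. This edge must therefore be present and have that colour.

Since $F_i[T_i]$ is connected, $\beta$ is an injective homomorphism from it into a single part $F_j$, with $j\ne i$. The family is separated, so $F_i=F_j$. By (T5), $\beta$ sends each vertex of $T_i$ to the vertex with the same name in $F_j$. As $\beta$ is an involution, this pairs up the parts.

The first condition of closeness now holds for $x_i$ and $x_j$, with the large set $T_i$. For the second, let $u\in T_i$, and consider a colour that occurs at $u$ or at $\beta(u)$. By $(*)$, every edge of this colour contains one of these two positions, and no edge contains both. The total number of these edges is even. So the numbers at $u$ and at $\beta(u)$ have the same parity. ∎
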